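\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,enumerate,cite,indentfirst}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\Y}{\mathcal{Y}}
\newcommand{\PY}{\mathcal{P}(\mathcal{Y})}
\newcommand{\PS}{\mathbb{P}_S}
\newcommand{\dGL}{\delta_{\mathrm{GL}}}
\newcommand{\dQ}{\delta_{\mathrm{quad}}}
\newcommand{\dM}{\delta_{\mathrm{med}}}
\newcommand{\dL}{\delta_{\mathrm{lin}}}

\begin{document}

\title{Linear-Complexity Tests Achieving the Generalized Likelihood Error Exponent in Universal Outlying Sequence Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The detection of $T$ outlying sequences among $M$ sequences over a finite alphabet $\Y$ is considered, when $T$ is known and all the distributions are unknown. The generalized likelihood (GL) test examines $\binom{M}{T}$ hypotheses, and the linear-time test of Bu, Zou and Veeravalli pays for its speed with a loss in the error exponent. It is shown that no loss is necessary. A deterministic test with worst-case time complexity $O(M|\Y|)$ is constructed whose error exponent is at least that of the GL test for \emph{every} $M$, every $T<M/2$ and all distributions with full support. For identically distributed outliers, its exponent is within $O(1/M)$ of the optimum for known distributions, uniformly over $T\le M/2-1$. The optimum is attained when $M$ grows subexponentially with the sample size, even if a constant fraction of the sequences are outlying.
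\end{abstract}

\section{Introduction}

We consider $M$ independent sequences, each made of $n$ independent and identically distributed (i.i.d.) samples from a finite alphabet. All but $T$ of them follow a typical distribution $\pi$. The others follow outlying distributions $\mu_i\neq\pi$. The number $T<M/2$ is given, the distributions are not, and the task is to name the outlying sequences.

The model was introduced by Li, Nitinawarat and Veeravalli \cite{li}, with applications such as spectrum sensing, fraud detection and sensor networks in mind. There $M$ can be large, so a test must meet two demands: (1) its error probability should decay in $n$ with a large exponent; and (2) its running time should grow slowly with $M$ and $T$. We show that the exponent of the exhaustive generalized likelihood (GL) test can be had in time linear in $M$.

The idea is as follows. The GL exponent is the radius of the largest Kullback--Leibler (KL) ball around the true distributions on which the GL test is always correct. Suppose the observed empirical distributions lie in this ball, and overwrite all but one of the typical ones by a single reference that is at least as close to $\pi$ as they are on average. The new configuration is still in the ball, so the GL test is correct on it. On such a configuration, comparing two hypotheses that differ by one exchange amounts to comparing two scores. Hence one good reference ranks all the sequences correctly, and the work lies in finding such a reference quickly.

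The GL test solves a one-center clustering problem with outliers for a Bregman divergence \cite{banerjee,bu,brecheteau}. Euclidean versions of this problem admit constant-factor approximations, obtained for example by trying every data point as the center \cite{yi} or from coordinatewise medians \cite{narayanan}. We use both devices, and also the Frequent Directions sketch of Liberty \cite{liberty}. An approximation of the cost does not by itself preserve an error exponent, however. Neither does a randomized algorithm whose failure probability does not decay with $n$.

For identical outliers, the best exponent with known distributions is $2B(\mu,\pi)$, where $B$ is the Bhattacharyya distance, and the GL exponent tends to this value as $M\to\infty$ with $T$ fixed \cite{li}. The closest work to ours is that of Bu, Zou and Veeravalli \cite{bu}. Their Theorem~1 gives an exponentially consistent test that runs in time $O(M)$, but its exponent stays strictly below $2B$ as $M\to\infty$. Their Theorem~2 shows that further K-means iterations do not lower the limiting exponent. Diao, Wang and Zhou \cite{diao} extended this test to other scores and to distribution uncertainty; with the KL score and no uncertainty they obtain the exponent of \cite{bu}. Zhu and Zhou \cite{zhu} treated continuous observations. Geiger, Koch, Mihaljevi\'c and Toller \cite{geiger} let $M$ grow subexponentially with $n$. Their mean-based test has exponent $2B$ if $M/n\to\infty$ and $T=o(M)$. For $T$ proportional to $M$ they give a median-based test that attains $2B$ in a weaker sense, the typical error exponent, which averages the logarithm of a conditional error probability. None of these low-complexity tests has been shown to match the GL exponent at a fixed $M$.

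We make the following contributions. Our main result, Theorem~\ref{thm:main}, keeps the assumptions and the order of complexity of \cite[Theorem~1]{bu}, and raises the guaranteed exponent to that of the GL test for all values of the parameters. Its time bound hides a very large absolute constant. We therefore also give two simple tests with the same exponent guarantee: one is quadratic in $M$, and the other is linear and requires $M-2T$ to be large enough. Theorem~\ref{thm:rate} bounds the gap to $2B$ by $8e^{2B}/M$ for all $T\le M/2-1$, a range that cannot be enlarged. Theorem~\ref{thm:growing} attains $2B$ as an ordinary error exponent when $M\to\infty$ subexponentially in $n$ and $T/M$ stays bounded away from $1/2$. This removes both conditions $M/n\to\infty$ and $T=o(M)$ of \cite{geiger}.

Section~\ref{sec:model} sets up the problem and Section~\ref{sec:GL} recalls the GL test. Section~\ref{sec:core} reduces detection to finding a set that we call a core. Section~\ref{sec:tests} presents the tests and their guarantees, and Section~\ref{sec:con} concludes. The longer proofs are given in full in the appendices.

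\section{Problem Model}\label{sec:model}

Let $\Y$ be an alphabet of size $k$, let $\PY$ be the set of probability mass functions on it, and write $[M]=\{1,\dots,M\}$. Logarithms are natural. Fix $M\ge3$, $1\le T<M/2$, and distributions $\pi,\mu_1,\dots,\mu_M$ with full support and $\mu_i\ne\pi$.

A hypothesis is a set $S\subset[M]$ of size $T$. We write
\[
G\triangleq[M]\setminus S,\qquad N\triangleq|G|=M-T .
\]
Under the law $\PS$ the sequences are independent, and sequence $l$ consists of $n$ i.i.d.\ samples from $p_l$, where $p_l=\pi$ for $l\in G$ and $p_l=\mu_l$ for $l\in S$. Its empirical distribution is $\gamma_l$, and $\gamma=(\gamma_1,\dots,\gamma_M)$.

A universal test $\delta$ maps the observations to a hypothesis without using $\pi$ or the $\mu_i$. Its maximal error probability and error exponent are
\[
e(\delta)\triangleq\max_S\PS(\delta\ne S),\qquad
\alpha(\delta)\triangleq\liminf_{n\to\infty}-\frac1n\log e(\delta).
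\]
As in \cite{bu}, the input of an algorithm is $\gamma$ together with $T$. Arithmetic operations, comparisons, square roots and logarithms have unit cost. All time bounds hold for every input and have absolute constants. In particular, they do not depend on $n$.

We denote entropy by $H$ and KL divergence by $D$. With square roots taken coordinatewise, the Bhattacharyya and Hellinger distances are
\[
B(p,q)\triangleq-\log\langle\sqrt p,\sqrt q\rangle,\qquad h(p,q)\triangleq\|\sqrt p-\sqrt q\|,
\]
where $\|\cdot\|$ is the Euclidean norm. We put $\beta_S\triangleq\min_{i\in S}2B(\mu_i,\pi)$.

\section{Generalized Likelihood Test}\label{sec:GL}

For $q=(q_1,\dots,q_M)\in\PY^M$ and a nonempty $A\subseteq[M]$, let $\bar q_A$ be the average of $q_l$ over $l\in A$. Define the clustering cost
\begin{equation}\label{eq:F}
F_q(A)\triangleq\sum_{l\in A}D(q_l\|\bar q_A)=|A|H(\bar q_A)-\sum_{l\in A}H(q_l).
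\end{equation}
A \emph{candidate} is a subset of $[M]$ of size $N$. The GL test $\dGL$ of \cite{li} minimizes $F_\gamma$ over all candidates and returns the complement of a minimizer. Given $S$, define
\begin{align}
I(q)&\triangleq\sum_{l=1}^M D(q_l\|p_l),\nonumber\\
R=R_S&\triangleq\inf\big\{I(q): F_q(A)<F_q(G)\text{ for some candidate }A\big\}.\label{eq:R}
\end{align}

\begin{proposition}\label{prop:GL}
If $I(q)<R$, then $G$ is the unique minimizer of $F_q$ over the candidates. Moreover, $0<R\le\beta_S$, and for any rule of breaking ties,
\[
\lim_{n\to\infty}-\frac1n\log\PS(\dGL\ne S)=R_S .
\]
Hence $\alpha(\dGL)=\min_S R_S$.
\end{proposition}

This is essentially the characterization in \cite[Theorem~9]{li}. Since we need the statement about uniqueness, a proof is included in Appendix~\ref{app:GL}.

\section{Problem Reformulation as Finding a Core}\label{sec:core}

Each of our tests builds a list of candidates, selects the one with the least cost $F_\gamma$, and returns its complement. Suppose that the list contains $G$ whenever $I(\gamma)<R$. Then Proposition~\ref{prop:GL} and the method of types give
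\begin{equation}\label{eq:goal}
\PS(\delta\ne S)\le\PS\big(I(\gamma)\ge R\big)\le(n+1)^{Mk}e^{-nR_S}\qquad\text{for all }n.
\end{equation}
Our problem is thus a deterministic one: put $G$ on the list whenever $I(\gamma)<R$. We write $d_l\triangleq D(\gamma_l\|p_l)$, so that $I(\gamma)=\sum_l d_l$.

We score a distribution $a$ against a reference $c$ by
\[
J(a,c)\triangleq N H\Big(\frac{a+(N-1)c}{N}\Big)-H(a)-(N-1)H(c).
\]
This is the generalized Jensen--Shannon divergence of Gutman's test \cite{gutman}, which also appears as a score in \cite{diao}. With the weight $N-1$, it equals the cost \eqref{eq:F} of one copy of $a$ together with $N-1$ copies of $c$.

\begin{lemma}\label{lem:replace}
Let $i\in S$ and $a,b,c\in\PY$. If
\[
D(a\|\mu_i)+D(b\|\pi)+(N-1)D(c\|\pi)<R,
\]
then $J(b,c)<J(a,c)$. In particular, if $I(\gamma)<R$, $j\in G$ and
\begin{equation}\label{eq:valid}
(N-1)D(c\|\pi)\le\sum_{l\in G\setminus\{j\}}d_l,
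\end{equation}
then $J(\gamma_j,c)<J(\gamma_i,c)$ for all $i\in S$.
\end{lemma}

\begin{proof}
Take any $j\in G$. Define $q$ by $q_i=a$, $q_j=b$, $q_l=c$ on $G\setminus\{j\}$, and $q_l=\mu_l$ on $S\setminus\{i\}$. Then $I(q)<R$, and Proposition~\ref{prop:GL} gives
\[
J(b,c)=F_q(G)<F_q\big((G\setminus\{j\})\cup\{i\}\big)=J(a,c).
\]
The second claim is the case $a=\gamma_i$, $b=\gamma_j$.
\end{proof}

References satisfying \eqref{eq:valid} will be averages over sets of the following kind.

\begin{definition}
An index $j\in G$ is \emph{accurate} if $d_j<R/(N-1)$. A set $C\subseteq[M]$ is a \emph{core} if it contains every accurate index and at most one index of $S$.
\end{definition}

We allow one outlier in a core because the condition $I(\gamma)<R$ may let one outlying sequence come very close to $\pi$. Algorithm~\ref{al:refine} removes it by a knockout tournament, in which the two contestants are left out of the reference. Whenever indices are ranked, ties are broken by index.

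\begin{algorithm}[htb]
\caption{$\textsc{Refine}(C)$}\label{al:refine}
\begin{algorithmic}
\State \textbf{Input:} $\gamma$, $T$, a set $C\subseteq[M]$.
\State \textbf{Output:} At most two candidates.
\State $\mathcal{Q}\gets\{C\}$
\If{$|C|\ge3$}
  \State $w\gets$ the first element of $C$
  \For{each further element $l$ of $C$}
    \State $c\gets\bar\gamma_{C\setminus\{w,l\}}$; if $J(\gamma_l,c)>J(\gamma_w,c)$, set $w\gets l$
  \EndFor
  \State $\mathcal{Q}\gets\{C,\ C\setminus\{w\}\}$
\EndIf
\For{$P\in\mathcal{Q}$ with $1\le|P|\le N$}
  \State Output $P$ together with the $N-|P|$ indices $l\notin P$ of least $J(\gamma_l,\bar\gamma_P)$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:core}
Algorithm~\ref{al:refine} takes time $O(Mk)$. If $I(\gamma)<R$ and $C$ is a core, then $G$ is one of its outputs.
\end{lemma}

\begin{proof}
Once $\sum_{l\in C}\gamma_l$ is stored, each round of the tournament takes time $O(k)$. The least scores are found by linear-time selection \cite{blum}.

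Fix $j\in G$ and put $C_j=(C\cap G)\setminus\{j\}$. The average of $d_l$ over $G\setminus\{j\}$ is below $R/(N-1)$, while $d_l\ge R/(N-1)$ on $G\setminus C$. So $C_j$ arises from $G\setminus\{j\}$ by deleting only indices that are strictly above the average. Hence $C_j$ is nonempty, and the average of $d_l$ over $C_j$ is at most that over $G\setminus\{j\}$. By convexity of $D(\cdot\|\pi)$, the reference $\bar\gamma_{C_j}$ satisfies \eqref{eq:valid}, so
\begin{equation}\label{eq:win}
J(\gamma_j,\bar\gamma_{C_j})<J(\gamma_i,\bar\gamma_{C_j})\qquad\text{for all }j\in G,\ i\in S.
\end{equation}
Since every $C_j$ is nonempty, $|C\cap G|\ge2$.

If $C$ contains an outlier $i$, then $|C|\ge3$. Each round involving $i$ is played against some $j\in G$ with the reference $\bar\gamma_{C_j}$, and $i$ wins it by \eqref{eq:win}. So the tournament ends with $w=i$. Whether or not $C$ contains an outlier, the set $P=C\cap G$ therefore belongs to $\mathcal Q$. For $j\in G\setminus P$ we have $C_j=P$. By \eqref{eq:win}, the indices added to $P$ are exactly those of $G\setminus P$.
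\end{proof}

\section{Clustering-Based Tests}\label{sec:tests}

We begin with two simple tests. We then extend them to a linear-time test that matches the GL exponent in all cases, and finally study its performance for large $M$.

\subsection{A Quadratic-Complexity Test}

For each $l\in[M]$, let $A_l$ consist of the $N$ indices $j$ of least $J(\gamma_j,\gamma_l)$. Let $\dQ$ be the test with the list $A_1,\dots,A_M$.

\begin{proposition}\label{prop:quad}
The list of $\dQ$ contains $G$ whenever $I(\gamma)<R$. Hence $\alpha(\dQ)\ge\alpha(\dGL)$. The time complexity of $\dQ$ is $O(M^2k)$.
\end{proposition}

\begin{proof}
Let $l$ minimize $d_l$ over $G$. Then $c=\gamma_l$ satisfies \eqref{eq:valid} for every $j\in G$, so $A_l=G$ by Lemma~\ref{lem:replace}. Each candidate is built and evaluated in time $O(Mk)$.
\end{proof}

\subsection{Initialization by the Median}

For a nonempty $A\subseteq[M]$, let $z_A\in\mathbb{R}^{\Y}$ be the coordinatewise median of the vectors $\sqrt{\gamma_l}$, $l\in A$. In each coordinate we take the $\lceil|A|/2\rceil$-th smallest value. For $z\in\mathbb{R}^{\Y}$, let $\mathcal C(z)$ be the following family of at most twelve sets:
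\begin{itemize}
\item the $t$ indices of least $\|\sqrt{\gamma_l}-z\|$, for $\max\{1,N-9\}\le t\le N+1$;
\item the set $\{l:\|\sqrt{\gamma_l}-z\|\le1/12\}$.
\end{itemize}
Let $\dM$ be the test whose list is built by Algorithm~\ref{al:med}. Its first candidate is the one chosen by the single-step median test of \cite{geiger}, and is used only in Theorem~\ref{thm:growing}. There $D(\gamma_l\|c_0)\in(-\infty,\infty]$ is given by the usual formula, although $c_0$ need not sum to one.

\begin{algorithm}[htb]
\caption{Candidate list of $\dM$}\label{al:med}
\begin{algorithmic}
\State \textbf{Input:} $\gamma$, $T$.
\State \textbf{Initialization:} $z\gets z_{[M]}$, and $c_0(y)\gets z(y)^2$ for $y\in\Y$.
\State \textbf{Method:}
\State List the set of the $N$ indices of least $D(\gamma_l\|c_0)$
\State List the outputs of $\textsc{Refine}(C)$ for all $C\in\mathcal C(z)$
\end{algorithmic}
\end{algorithm}

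\begin{proposition}\label{prop:med}
If $M-2T\ge1800\max\{1,\beta_S\}$, then $\dM$ satisfies \eqref{eq:goal}. The time complexity of $\dM$ is $O(Mk)$.
\end{proposition}

\begin{proof}[Proof sketch]
When $I(\gamma)<R$, the median lies within $\sqrt{2R/(M-2T)}$ of $\sqrt\pi$. The accurate indices are then close to the median. An outlier that is close to it has $d_i\ge R/2$, so there is at most one such outlier. It follows that $\mathcal C(z)$ contains a core. Appendix~\ref{app:med} gives the full proof.
\end{proof}

\subsection{A Linear-Complexity Test for All Parameters}

Two situations are not covered by Proposition~\ref{prop:med}, even for large $M$. In the first, $T$ is close to $M/2$, and the median may follow the outliers in some coordinates. In such a coordinate, cutting the indices at the median nearly separates $G$ from $S$, but it is not known which half is $G$. Algorithm~\ref{al:split} aligns these cuts. Its update of $v$ is the rank-one case of Frequent Directions \cite{liberty}.

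\begin{algorithm}[htb]
\caption{Three centers}\label{al:split}
\begin{algorithmic}
\State \textbf{Input:} $\gamma$.
\State \textbf{Initialization:} $m\gets\lfloor M/2\rfloor$, $r\gets\lfloor M/64\rfloor$, $v\gets0\in\mathbb{R}^M$.
\State \textbf{Method:}
\For{$y\in\Y$, with indices ranked by increasing $\sqrt{\gamma_l(y)}$}
  \State $a_y,b_y\gets$ the values of $\sqrt{\gamma_l(y)}$ at ranks $m-r$ and $m+1+r$
  \State $w_y\gets b_y-a_y$
  \State $u_y(l)\gets w_y$ if $l$ has rank above $m$, and $u_y(l)\gets-w_y$ otherwise
  \State $\lambda_1\ge\lambda_2\gets$ the two largest eigenvalues of $vv^{\top}+u_yu_y^{\top}$
  \State $v\gets\sqrt{\lambda_1-\lambda_2}$ times a unit eigenvector for $\lambda_1$
\EndFor
\State \textbf{Return} $z_A$ for each nonempty $A$ among $[M]$, $\{l:v_l>0\}$, $\{l:v_l<0\}$
\end{algorithmic}
\end{algorithm}

In the second situation, $R$ is of order $M$ or larger, so the typical sequences need not be concentrated at all. We show that $\pi$ then lives almost entirely on a bounded number of symbols, which the outlying distributions almost avoid. These symbols can be recovered from their co-occurrence in the sequences. Let $\dL$ be the test whose list is built by Algorithm~\ref{al:lin}.

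\begin{algorithm}[htb]
\caption{Candidate list of $\dL$}\label{al:lin}
\begin{algorithmic}
\State \textbf{Input:} $\gamma$, $T$.
\State \textbf{Initialization:} Take the list of $\dM$. If $M\le10^{20}$, add the list of $\dQ$.
\State \textbf{Method:}
\State \{Center Step\}
\For{each center $z$ returned by Algorithm~\ref{al:split}}
  \State List the outputs of $\textsc{Refine}(C)$ for all $C\in\mathcal C(z)$
\EndFor
\State \{Support Step\}
\State $\theta\gets10^{-18}$, and $U_y\gets\{l:\gamma_l(y)\ge\theta\}$ for $y\in\Y$
\For{each $y$ with $|U_y|\ge N/3$}
  \State $E_y\gets\{y'\in\Y:|U_y\cap U_{y'}|\ge N/20\}$
  \State List the outputs of $\textsc{Refine}(\{l:\gamma_l(E_y)\ge0.9\})$
  \For{$y'\in\Y$}
    \State List $A_{y,y'}=\{l:\gamma_l(E_y)\ge\frac12\text{ or }\gamma_l(y')\ge\frac14\}$ if it has size $N$
  \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
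For every finite alphabet, every $M\ge3$, every $1\le T<M/2$, and all distributions $\pi$ and $\mu_i\ne\pi$ with full support, the test $\dL$ satisfies \eqref{eq:goal} under every hypothesis $S$. In particular,
\[
\alpha(\dL)\ge\alpha(\dGL).
\]
The test is deterministic, and its worst-case time complexity is $O(Mk)$.
\end{theorem}

\begin{proof}[Proof sketch]
Assume $I(\gamma)<R$. Proposition~\ref{prop:quad} covers $M\le10^{20}$. For larger $M$ and $R\le10^{-6}N$, one of the three centers is close to $\sqrt\pi$, and the Center Step finds a core. For $R>10^{-6}N$, let $E$ be the set of symbols on which $\pi$ is concentrated. Some $E_y$ is contained in $E$ and misses at most one of its symbols. If it misses none, the Support Step finds a core. If it misses $y'$, then hiding $y'$ has used up most of $I(\gamma)$, and this forces $A_{y,y'}=G$. Appendix~\ref{app:main} gives the full proof.
\end{proof}

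\begin{remark}
The constants in Algorithm~\ref{al:lin} were chosen to make the proof easy to check, and they are far too large for practice. What matters for Theorem~\ref{thm:main} is that they do not depend on $n$, $M$, $T$, the alphabet or the distributions. The tests suited to implementation are $\dQ$ and $\dM$. We also note that $\dL$ is only guaranteed to agree with $\dGL$ when $I(\gamma)<R$; it need not minimize $F_\gamma$ on every input.
\end{remark}

\subsection{Large Number of Sequences}

When $\mu_i=\mu$ for all $i$, no test has an exponent above $2B(\mu,\pi)$ \cite{li}, even if $M$ and $T$ vary with $n$. Indeed, two hypotheses that differ by one exchange form a binary test between $\mu\times\pi$ and $\pi\times\mu$, whose Chernoff information is $2B(\mu,\pi)$. The one-step test of \cite[Theorem~1]{bu} stays below this limit. The next theorem shows that $\dL$ approaches it, uniformly in $T$ and in the alphabet.

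\begin{theorem}\label{thm:rate}
If $T\le M/2-1$ and $0<\beta\le\min_i2B(\mu_i,\pi)$, then
\[
\alpha(\dL)\ge\alpha(\dGL)\ge\beta-\frac{8e^{\beta}}{M}.
\]
\end{theorem}

\begin{proof}[Proof sketch]
If a wrong candidate holds at least two outliers, its average must be compatible with at least two sequences of each kind. If it holds one outlier, we compare its average with the average over $G$. In both cases a perturbation bound for $B$ in terms of $h$ gives the claim. Appendix~\ref{app:rate} gives the full proof.
\end{proof}

\begin{remark}
The only excluded case, $M=2T+1$, is a real exception, for the reason behind \cite[Example~1]{li}. Fix $j\in G$. The hypothesis $S$ for the pair $(\mu,\pi)$ and the hypothesis $G\setminus\{j\}$ for the interchanged pair differ only in the law of sequence $j$. So for one of the two pairs, any universal test has exponent at most $\max_{t\in[0,1]}\psi(t)$, where $\psi(t)=-\log\sum_y\mu(y)^t\pi(y)^{1-t}$. Since $\psi$ is strictly concave and vanishes at $0$ and $1$, this is less than $2\psi(1/2)=2B(\mu,\pi)$, whatever $M$ is.
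\end{remark}

The bound \eqref{eq:goal} says nothing when $M$ is much larger than $n$. The following theorem needs no relation between the two.

\begin{theorem}\label{thm:growing}
Fix $\pi$, $\beta>0$, $\nu<1/2$ and $\eta>0$. There are $n_0$ and $M_0$, depending only on these, with the following property. If $n\ge n_0$, $M\ge M_0$, $T\le\nu M$ and $2B(\mu_i,\pi)\ge\beta$ for all $i$, then
\[
\max\{e(\dL),e(\dM)\}\le M^2e^{-n(\beta-\eta)}.
\]
In particular, if $\mu_i=\mu$ for all $i$, $M=M_n\to\infty$, $\log M_n=o(n)$ and $T_n\le\nu M_n$, then both tests have the optimal error exponent $2B(\mu,\pi)$.
\end{theorem}

\begin{proof}[Proof sketch]
The probability that a fixed fraction of the typical sequences deviate from $\pi$ is exponentially small in $nM$. Outside this event, both the median and the center of a GL-optimal cluster are close to $\pi$, and ranking against either is almost as good as ranking against $\pi$. Appendix~\ref{app:growing} gives the full proof.
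\end{proof}

\section{Conclusion}\label{sec:con}

With a known number of outlying sequences, restricting the running time to be linear in $M$ costs nothing in error exponent relative to the GL test. This holds for each finite $M$ and for all distributions with full support. For identical outliers, the resulting test is asymptotically optimal even when they form a constant fraction of the sequences. We have not treated the other two scenarios of \cite{bu}, in which $T$ is unknown. Extending Lemma~\ref{lem:replace} to unknown $T$, and reducing the constants of Algorithm~\ref{al:lin}, are left open.

\newpage
\appendix
\noindent{\Large\textbf{Appendix}}

\section{Useful Lemmas}

We first collect standard facts; see \cite{cover}, \cite[Lemma~2]{li} for (b), and \cite{banerjee} for (c).

\begin{lemma}\label{lem:facts}
Let $a,p,p',c\in\PY$ and $q\in\PY^M$.
\begin{enumerate}[(a)]
\item $D(a\|p)\ge2B(a,p)=-2\log(1-h^2(a,p)/2)\ge h^2(a,p)$. Also, $\frac12\|a-p\|_1\le h(a,p)$ and $\frac12\|a-p\|_1^2\le D(a\|p)$. If $p$ has full support, then $D(a\|p)\le\|a-p\|_1^2/\min_yp(y)$.
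\item $D(a\|p)+D(a\|p')\ge2B(p,p')$, with equality if $a$ is proportional to $\sqrt{pp'}$.
\item $\sum_{l\in A}D(q_l\|c)=F_q(A)+|A|D(\bar q_A\|c)$.
\item $D(a\|p)\ge\sum_ya(y)f(y)-\log\sum_yp(y)e^{f(y)}$ for all $f:\Y\to\mathbb{R}$.
\item There are at most $(n+1)^k$ types of length $n$. Under i.i.d.\ sampling from $p$, a type $a$ has probability between $(n+1)^{-k}e^{-nD(a\|p)}$ and $e^{-nD(a\|p)}$.
\end{enumerate}
\end{lemma}

Put $V_y\triangleq\sum_{j\in G}(\sqrt{\gamma_j(y)}-\sqrt{\pi(y)})^2$ and $V\triangleq\sum_yV_y$. By Lemma~\ref{lem:facts}(a), $V\le I(\gamma)$.

\begin{lemma}\label{lem:median}
If $g=|A\cap G|-|A\cap S|>0$, then $\|z_A-\sqrt\pi\|^2\le2V/g$.
\end{lemma}

\begin{proof}
In coordinate $y$, at least $|A|/2-|A\cap S|=g/2$ typical values lie weakly on each side of $z_A(y)$. Those on the side away from $\sqrt{\pi(y)}$ give $V_y\ge\frac g2(z_A(y)-\sqrt{\pi(y)})^2$. Sum over $y$.
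\end{proof}

\begin{lemma}\label{lem:ball}
Let $s=\sqrt{\min\{R,3/2\}}$ and $\xi=s/30$. If $I(\gamma)<R$, $\|z-\sqrt\pi\|\le\xi$ and $R/(N-1)\le\xi^2$, then $\mathcal C(z)$ contains a core.
\end{lemma}

\begin{proof}
An accurate index $j$ has $h(\gamma_j,\pi)\le\xi$, and hence $\|\sqrt{\gamma_j}-z\|\le2\xi$.

\emph{Case $R\le3/2$.} Here $s^2=R$. If $T=1$, then $[M]$ is a core of size $N+1$. Otherwise, rank the indices by their distance from $z$. Let $C$ consist of those that precede the second outlier, and let $x$ be the distance of that outlier from $z$. Since $R\le\beta_S$, concavity of $1-e^{-R/2}$ on $[0,3/2]$ gives
\[
h^2(\mu_i,\pi)\ge2(1-e^{-R/2})\ge\tfrac43(1-e^{-3/4})R\ge(0.838s)^2,\qquad i\in S.
\]
Let $a$ be the smaller value of $h(\gamma_i,\mu_i)$ among the first two outliers. The triangle inequality gives $a\ge0.838s-\xi-x$. Also $2a^2\le I(\gamma)<s^2$, so $a<0.708s$. Hence $x>0.096s>2\xi$, and $C$ is a core.

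Let $u=N+1-|C|$ be the number of typical indices outside $C$. Suppose $u\ge1$, and let $b$ be the least value of $h(\gamma_j,\pi)$ among them. Then $b\ge x-\xi$, so $a+b\ge0.838s-2\xi\ge0.771s$. By the Cauchy--Schwarz inequality,
\[
0.594s^2\le(a+b)^2\le\Big(\frac12+\frac1u\Big)(2a^2+ub^2)<\Big(\frac12+\frac1u\Big)s^2 .
\]
Thus $u\le10$, and $C\in\mathcal C(z)$.

\emph{Case $R>3/2$.} Now $\xi<1/24$, so $C=\{l:\|\sqrt{\gamma_l}-z\|\le1/12\}$ contains all accurate indices. Let $i\in C\cap S$ and $\tau=\frac12\|\gamma_i-\pi\|_1$. Then $\tau\le h(\gamma_i,\pi)\le1/8$. Write $\gamma_i=(1-\tau)a+\tau b$ with $a,b\in\PY$ and $(1-\tau)a=\min\{\gamma_i,\pi\}$. Since $a\le\pi/(1-\tau)$, we have $D(a\|\pi)\le-\log(1-\tau)$. Lemma~\ref{lem:facts}(b) then gives $D(a\|\mu_i)\ge R+\log(1-\tau)$.

With $H_2$ the binary entropy, $H(\gamma_i)\le(1-\tau)H(a)+\tau H(b)+H_2(\tau)$. Therefore
\[
d_i\ge(1-\tau)D(a\|\mu_i)-H_2(\tau)\ge(1-\tau)R-\tau-H_2(\tau)\ge\tfrac78R-0.51>\frac R2 .
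\]
As $I(\gamma)<R$, there is at most one such $i$, and $C$ is a core.
\end{proof}

\begin{lemma}\label{lem:centers}
Algorithm~\ref{al:split} takes time $O(Mk)$, and one of the centers $z$ that it returns satisfies $\|z-\sqrt\pi\|\le24\sqrt{V/M}$.
\end{lemma}

\begin{proof}
Each coordinate needs a bounded number of selections, which take time $O(M)$ \cite{blum}. The update of $v$ also takes time $O(M)$, because it can be computed from the $2\times2$ Gram matrix of $v$ and $u_y$. Put $W=\sum_yw_y^2$.

\emph{Case $W\le256V/M$.} At least $m+1+r$ indices have values at most $b_y$, and at least $m+1+r$ have values at least $a_y$. Since $T\le m$, each of these groups contains at least $r+1>M/64$ typical indices. So $\sqrt{\pi(y)}$ is within $8\sqrt{V_y/M}$ of the interval $[a_y,b_y]$, which contains $z_{[M]}(y)$. Consequently,
\[
\|z_{[M]}-\sqrt\pi\|\le\sqrt W+8\sqrt{V/M}\le24\sqrt{V/M}.
\]

\emph{Case $W>256V/M$.} Let $\sigma\in\mathbb{R}^M$ equal $1$ on $G$ and $-1$ on $S$. Fix $y$. The ranks up to $m$ and the ranks above $m$ form a lower and an upper half, each of size at most $N$. Call the upper half \emph{far} if $\sqrt{\pi(y)}\le(a_y+b_y)/2$, and call the lower half far otherwise.

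Let $t_y$ be the number of typical indices in the far half. All but at most $r$ of them have values at distance at least $w_y/2$ from $\sqrt{\pi(y)}$, so
\[
t_yw_y^2\le rw_y^2+4V_y .
\]
The other half contains $N-t_y$ typical indices, and hence at most $t_y$ outliers. Thus $|\langle u_y,\sigma\rangle|\ge w_y(M-4t_y)$, which implies $\langle u_y,\sigma\rangle^2\ge w_y^2(M^2-8Mt_y)$. Summing over $y$,
\begin{equation}\label{eq:energy}
\frac1M\sum_y\langle u_y,\sigma\rangle^2\ge MW-8rW-32V\ge\tfrac34MW .
\end{equation}

An update from $v$ to $v'$ satisfies $vv^\top+u_yu_y^\top=v'v'^{\top}+\lambda_2\Pi$, where $\lambda_2\ge0$ and $\Pi$ is an orthogonal projection of rank two. Add these identities. Let $v$ be the final vector and $\Lambda$ the sum of the values $\lambda_2$. Taking traces gives $MW=\|v\|^2+2\Lambda$. Evaluating the quadratic forms at the unit vector $\sigma/\sqrt M$ and using \eqref{eq:energy} gives $\frac34MW\le\langle v,\sigma\rangle^2/M+\Lambda$. Hence
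\[
\frac{\langle v,\sigma\rangle^2}{M}\ge\frac{MW}{4}+\frac{\|v\|^2}{2}\ge\tfrac34\|v\|^2,
\]
and $v\neq0$ because $W>0$. The projection $\tau v$ of $\sigma$ onto the line spanned by $v$ therefore satisfies $\|\sigma-\tau v\|^2\le M/4$.

Let $A=\{l:\tau v_l>0\}$, which is $\{l:v_l>0\}$ or $\{l:v_l<0\}$. Every $l\in A\triangle G$ has $|\sigma_l-\tau v_l|\ge1$, so $|A\triangle G|\le M/4$. Then $|A\cap G|-|A\cap S|=N-|A\triangle G|\ge M/4$, and Lemma~\ref{lem:median} gives $\|z_A-\sqrt\pi\|^2\le8V/M$.
\end{proof}

\section{Proof of Proposition \ref{prop:GL}}\label{app:GL}

The maps $q\mapsto I(q)$ and $q\mapsto F_q(A)$ are continuous on $\PY^M$. By \eqref{eq:R}, $G$ minimizes $F_q$ everywhere on the relatively open set $\{I<R\}$. Suppose that $F_q(A)=F_q(G)$ at a point of this set, for a candidate $A\ne G$. We reach a contradiction by finding arbitrarily small perturbations of $q$ for which $F_q(A)<F_q(G)$.

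The set $K=A\cap G$ is nonempty, since $2N>M$. Put $c=\bar q_K$. By Lemma~\ref{lem:facts}(c), every $A'\supseteq K$ satisfies
\[
F_q(A')=F_q(K)+|K|D(c\|\bar q_{A'})+\sum_{l\in A'\setminus K}D(q_l\|\bar q_{A'}).
\]
So $F_q(A')\ge F_q(K)$, with equality exactly when $q_l=c$ on $A'\setminus K$.

If $F_q(A)>F_q(K)$, move every $q_l$ with $l\in A\setminus K$ a small common fraction of the way to $c$. Since $F_q(A)$ is convex in $q$, it strictly decreases, while $F_q(G)$ is unchanged. If $F_q(A)=F_q(K)$, then also $F_q(G)=F_q(K)$, so $q_j=c$ on $G\setminus K$. Moving one such $q_j$ strictly increases $F_q(G)$ and leaves $F_q(A)$ unchanged. This proves uniqueness.

At $q=(p_1,\dots,p_M)$ we have $F_q(G)=0<F_q(A)$ for all other candidates. By continuity and Pinsker's inequality, $R>0$. Next, take $i\in S$ and $j\in G$. Let $q_i=q_j$ be proportional to $\sqrt{\mu_i\pi}$, and let $q_l=p_l$ otherwise. Exchanging $j$ for $i$ in $G$ does not change the cost. By uniqueness, $R\le I(q)=2B(\mu_i,\pi)$.

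Finally, uniqueness and Lemma~\ref{lem:facts}(e) show that $\dGL$ satisfies \eqref{eq:goal}. Conversely, let $q$ satisfy the strict inequality in \eqref{eq:R}, and choose tuples of types $q^{(n)}\to q$. For large $n$ the GL test errs on $q^{(n)}$, so $\PS(\dGL\ne S)\ge(n+1)^{-Mk}e^{-nI(q^{(n)})}$. Let $n\to\infty$ and take the infimum over $q$. \qed

\section{Proof of Proposition \ref{prop:med}}\label{app:med}

Let $I(\gamma)<R$, and let $s,\xi$ be as in Lemma~\ref{lem:ball}. We have $R/s^2=\max\{1,2R/3\}\le\max\{1,\beta_S\}$. By Lemma~\ref{lem:median},
\[
\|z_{[M]}-\sqrt\pi\|^2\le\frac{2R}{M-2T}\le\frac{s^2}{900}=\xi^2 .
\]
Since $N-1\ge M-2T$, also $R/(N-1)\le\xi^2$. Lemmas~\ref{lem:ball} and~\ref{lem:core} put $G$ on the list, which gives \eqref{eq:goal}. Computing the median, building each set, each call to Algorithm~\ref{al:refine} and each evaluation of $F_\gamma$ take time $O(Mk)$, and there are boundedly many of them. \qed

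\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\subsection{Time Complexity}

The list of $\dQ$ is used only when $M\le10^{20}$, and then $M^2k=O(Mk)$. The list of $\dM$ and the Center Step take time $O(Mk)$, by Proposition~\ref{prop:med} and Lemmas~\ref{lem:core} and~\ref{lem:centers}.

In the Support Step, $\sum_y|U_y|\le M/\theta$, so at most $6/\theta$ symbols have $|U_y|\ge N/3$. For each of them, $E_y$ and the call to Algorithm~\ref{al:refine} take time $O(Mk)$. Each $A_{y,y'}$ is stored as the common set $\{l:\gamma_l(E_y)\ge1/2\}$ together with its additional indices. For a given $y$, an index is additional for at most four symbols $y'$.

Compute $\sum\gamma_l$, $\sum H(\gamma_l)$ and the cost of the common set once. By \eqref{eq:F}, a set with $t\ge1$ additional indices is then evaluated in time $O(tk)$. So all the sets $A_{y,y'}$ for one $y$ take total time $O(Mk)$.

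\subsection{Small and Moderate Exponents}

From now on assume $I(\gamma)<R$. By \eqref{eq:goal}, it suffices to show that $G$ is on the list. If $M\le10^{20}$, this is Proposition~\ref{prop:quad}. So let $M>10^{20}$, and put $\epsilon=10^{-6}$.

Suppose $R\le\epsilon N$, and let $s,\xi$ be as in Lemma~\ref{lem:ball}. Then $R/M\le\epsilon s^2$, both when $s^2=R$ and when $s^2=3/2$. By Lemma~\ref{lem:centers}, one of the centers satisfies $\|z-\sqrt\pi\|\le24\sqrt\epsilon\,s\le\xi$. Also $R/(N-1)\le3R/M\le\xi^2$. By Lemmas~\ref{lem:ball} and~\ref{lem:core}, the Center Step lists $G$.

\subsection{Large Exponents}

It remains to treat $R>\epsilon N$. Here $N>5\cdot10^{19}$ and $R>5\cdot10^{13}$. We use $-\log(1-x)\le2x$ for $0\le x\le1/2$.

\emph{Step 1: the supports nearly separate.} For every nonempty proper subset $Z$ of $\Y$,
\begin{equation}\label{eq:cut}
R\le\log\frac1{\pi(Z)}+(N-1)\log\frac1{1-\pi(Z)} .
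\end{equation}
To see this, let $b$ and $c$ be $\pi$ conditioned on $Z$ and on its complement. Their supports are disjoint, so $J(b,c)=NH_2(1/N)$, which is the largest value that $J$ can take. Thus the conclusion of Lemma~\ref{lem:replace} fails for $a=\mu_i$. Its hypothesis must fail too, which is \eqref{eq:cut}.

Let $E=\{y:\pi(y)\ge\epsilon/8\}$ and $L=\Y\setminus E$, so that $|E|\le8/\epsilon$. If $\pi(L)\ge\epsilon/8$, adding symbols of $L$ one at a time produces a set $Z$ with $\epsilon/8\le\pi(Z)<\epsilon/4$. Then \eqref{eq:cut} gives $R\le\log(8/\epsilon)+\epsilon N/2<\epsilon N$, which is false. So $\pi(L)<\epsilon/8$, and $E$ is nonempty.

If $L$ is nonempty, \eqref{eq:cut} with $Z=L$ gives $R\le-\log\pi(L)+R/4$. For $i\in S$, the bound $R\le\beta_S$ implies $\mu_i(y)\pi(y)\le e^{-R}$ for all $y$, so $\mu_i(E)\le(8/\epsilon)^2e^{-R}$. We conclude that
\begin{equation}\label{eq:sep}
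\pi(L)\le e^{-3R/4},\qquad\mu_i(E)\le e^{-3R/4}\quad(i\in S).
\end{equation}

\emph{Step 2: the set $E$ defines a core.} Put $\rho_l=\gamma_l(L)$ for $l\in G$, and $\rho_l=\gamma_l(E)$ for $l\in S$. Apply Lemma~\ref{lem:facts}(d) with $f=\frac{2R}3\mathbf 1_L$ and $f=\frac{2R}3\mathbf 1_E$, respectively. By \eqref{eq:sep},
\begin{equation}\label{eq:stray}
d_l\ge\tfrac23R\rho_l-e^{-R/12}\ge\tfrac23R\rho_l-\frac{\epsilon}{200}.
\end{equation}
Since $M\epsilon/200<R/100$, summing gives $\sum_l\rho_l<1.6$. So at most one outlier has $\gamma_l(E)\ge0.9$. By \eqref{eq:stray}, every accurate index has $\rho_l<0.1$. Hence $\{l:\gamma_l(E)\ge0.9\}$ is a core.

If $y\in E$ and $y'\in L$, every $l\in U_y\cap U_{y'}$ has $\rho_l\ge\theta$. There are fewer than $1.6/\theta<N/20$ such indices. Therefore
\begin{equation}\label{eq:subset}
E_y\subseteq E\qquad\text{for all }y\in E.
\end{equation}
Suppose $E=\{y\}$. A typical index outside $U_y$ has $\rho_l>1-\theta$, so there is at most one. Then $|U_y|\ge N/3$ and $E_y=E$, and the Support Step lists $G$ by Lemma~\ref{lem:core}. From now on, $|E|\ge2$.

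\emph{Step 3: suppressing symbols of $E$ is expensive.} Let $\pi_*=\min_{y\in E}\pi(y)\le1/2$ and $\lambda=-\log(1-\pi_*)$. Applying \eqref{eq:cut} to a symbol of mass $\pi_*$ gives
\[
N\lambda\ge R-\log(8/\epsilon)\ge0.99R .
\]
For $j\in G$, let $Z_j=\{y\in E:\gamma_j(y)<\theta\}$ and $f=\frac{2R}3\mathbf 1_L-25\cdot\mathbf 1_{Z_j}$. We have $1-\pi(Z_j)\le1-\pi_*|Z_j|\le e^{-\lambda|Z_j|}$ and $\lambda|Z_j|\le2\pi_*|E|\le2$. Thus
\[
\sum_y\pi(y)e^{f(y)}\le1-\pi(Z_j)+e^{-25}+e^{-R/12}\le e^{-\lambda|Z_j|}\big(1+2e^{-23}\big).
\]
Also $25\gamma_j(Z_j)\le200\theta/\epsilon=2\cdot10^{-10}$. Since $2\cdot10^{-10}+2e^{-23}<\epsilon/200$, Lemma~\ref{lem:facts}(d) yields
\[
d_j\ge\tfrac23R\rho_j+\lambda|Z_j|-\frac\epsilon{200}.
\]
Let $\phi_y=|G\setminus U_y|/N$, so that $\sum_{j\in G}|Z_j|=N\sum_{y\in E}\phi_y$. Sum the last bound over $G$, add \eqref{eq:stray} over $S$, and divide by $R$. The result is
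\begin{equation}\label{eq:budget}
\tfrac23\sum_l\rho_l+0.99\sum_{y\in E}\phi_y\le1.01 .
\end{equation}
In particular, $\sum_{y\in E}\phi_y\le1.03$.

\emph{Step 4: the Support Step lists $G$.} Let $y$ minimize $\phi_y$ over $E$. Then $\phi_y\le0.52$, so $|U_y|\ge N/3$ and $y\in E_y$. If $E_y=E$, Step~2 and Lemma~\ref{lem:core} finish the proof.

Otherwise, by \eqref{eq:subset}, there is a symbol $y'\in E\setminus E_y$. Every such symbol satisfies
\[
1-\phi_y-\phi_{y'}\le|U_y\cap U_{y'}|/N<1/20 .
\]
So $\phi_y+\phi_{y'}>0.95$, and $\phi_{y'}>0.475$ by the choice of $y$. Two such symbols would make the sum of $\phi$ over $E$ exceed $1.425$. Hence $E=E_y\cup\{y'\}$. Moreover, \eqref{eq:budget} gives
\[
\sum_l\rho_l\le\tfrac32(1.01-0.99\cdot0.95)<\tfrac14 .
\]
Every outlier now has $\gamma_l(E)<1/4$, so it is not in $A_{y,y'}$. Every typical index has $\gamma_l(E_y)+\gamma_l(y')>3/4$, so it is in $A_{y,y'}$. Therefore $A_{y,y'}=G$. \qed

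\section{Proof of Theorem \ref{thm:rate}}\label{app:rate}

By Theorem~\ref{thm:main} and Proposition~\ref{prop:GL}, it suffices to show that $I(q)\ge\beta-8e^\beta/M$ whenever $F_q(A)<F_q(G)$ for a candidate $A$. Lemma~\ref{lem:facts}(c) gives
\begin{equation}\label{eq:base}
I(q)\ge\sum_{i\in S}D(q_i\|\mu_i)+F_q(A)+ND(\bar q_G\|\pi).
\end{equation}
We will use the elementary inequality
\begin{equation}\label{eq:lin}
-2\log(e^{-\beta/2}+x)\ge\beta-2e^{\beta/2}x,\qquad x\ge0 .
\end{equation}
Put $t=|A\cap S|\ge1$. The assumption on $T$ gives $N-t\ge M-2T\ge2$ and $N-1\ge M/2$.

\emph{Case $t\ge2$.} Let $c=\bar q_A$. By \eqref{eq:base} and Lemma~\ref{lem:facts}(b),
\[
2I(q)\ge I(q)+F_q(A)\ge\sum_{l\in A}\big[D(q_l\|p_l)+D(q_l\|c)\big]\ge2\sum_{l\in A}B(p_l,c).
\]
Choose $i\in A\cap S$ with the least $B(\mu_i,c)$. Then $I(q)\ge tB(\mu_i,c)+(N-t)B(\pi,c)$. This is affine in $t\in[2,N-2]$. So for one of the two orderings $(p,p')$ of $\mu_i$ and $\pi$,
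\[
I(q)\ge2B(p,c)+(N-2)B(p',c).
\]
Let $x=h(p',c)$. Then $B(p',c)\ge x^2/2$, and $\langle\sqrt p,\sqrt c\rangle\le e^{-\beta/2}+x$ by the Cauchy--Schwarz inequality. By \eqref{eq:lin},
\[
I(q)\ge\beta-2e^{\beta/2}x+\frac{N-2}2x^2\ge\beta-\frac{2e^\beta}{N-2}.
\]
In this case $N\ge4$, so $N-2\ge N/2\ge M/4$, and the claim follows.

\emph{Case $t=1$.} Write $A=K\cup\{i\}$ with $K\subset G$. Put $c=\bar q_K$, $x=h(c,\bar q_A)$ and $x'=h(\bar q_G,\pi)$. By convexity, $F_q(A)\ge D(q_i\|\bar q_A)+(N-1)D(c\|\bar q_A)$. So \eqref{eq:base} and Lemma~\ref{lem:facts}(a),(b) give
\[
I(q)\ge2B(\mu_i,\bar q_A)+(N-1)(x^2+x'^2).
\]
Since $c\le\frac N{N-1}\bar q_G$ coordinatewise,
\[
\langle\sqrt{\mu_i},\sqrt{\bar q_A}\rangle\le\langle\sqrt{\mu_i},\sqrt c\rangle+x\le\sqrt{\tfrac N{N-1}}\,\big(e^{-\beta/2}+x'+x\big).
\]
Using \eqref{eq:lin} and $\log\frac N{N-1}\le\frac1{N-1}$, we obtain
\begin{align*}
I(q)&\ge\beta-\frac1{N-1}-2e^{\beta/2}(x+x')+(N-1)(x^2+x'^2)\\
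&\ge\beta-\frac{1+2e^\beta}{N-1}\ge\beta-\frac{6e^\beta}M .
\end{align*}
This completes the proof. \qed

\section{Proof of Theorem \ref{thm:growing}}\label{app:growing}

Let $\pi_{\min}=\min_y\pi(y)$ and $\omega=1/2-\nu$. Call a positive vector $c$ \emph{close} if $|\log(c(y)/\pi(y))|\le\eta/4$ for all $y$. Choose $0<\kappa<\omega$ so small that every vector $c$ with
\[
\|c-\pi\|_\infty\le\max\big\{\kappa,\ 2\sqrt{\kappa/(\omega\pi_{\min})}\big\}
\]
is positive and close. Call $j\in G$ \emph{deviant} if $\|\gamma_j-\pi\|_1>\kappa$. Consider the events
\begin{align*}
\mathcal E_1&=\{\text{at least $\kappa M$ indices are deviant}\},\\
\mathcal E_2&=\{D(\gamma_i\|\pi)\le D(\gamma_j\|\pi)+\eta/2\text{ for some }i\in S,\ j\in G\}.
\end{align*}
By Lemma~\ref{lem:facts}(a),(e), the typical indices are deviant independently, each with probability at most $\zeta_n=(n+1)^ke^{-n\kappa^2/2}$. For large $n$ we have $2\zeta_n^\kappa\le e^{-n\kappa^3/4}$. If also $M\ge4\beta/\kappa^3$, then
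\[
\PS(\mathcal E_1)\le2^M\zeta_n^{\kappa M}\le e^{-n\beta}.
\]
We bound $\mathcal E_2$ as in \cite{li,geiger}. A pair $(i,j)$ causing it has $d_i+d_j\ge D(\gamma_i\|\mu_i)+D(\gamma_i\|\pi)-\eta/2\ge\beta-\eta/2$, by Lemma~\ref{lem:facts}(b). Hence
\[
\PS(\mathcal E_2)\le TN(n+1)^{2k}e^{-n(\beta-\eta/2)}.
\]
For large $n$, the two bounds add up to at most $M^2e^{-n(\beta-\eta)}$. It remains to show that both tests are correct when neither event occurs.

For a close $c$ we have $|D(\gamma_l\|c)-D(\gamma_l\|\pi)|\le\eta/4$ for all $l$. Outside $\mathcal E_2$, therefore,
\begin{equation}\label{eq:order}
D(\gamma_j\|c)<D(\gamma_i\|c)\qquad\text{for all }j\in G,\ i\in S\text{ and all close }c.
\end{equation}
Outside $\mathcal E_1$, more than $M/2$ indices are typical and not deviant. The coordinatewise median $c_0$ of Algorithm~\ref{al:med} then satisfies $\|c_0-\pi\|_\infty\le\kappa$, so it is close. By \eqref{eq:order}, the first candidate of that algorithm is $G$. Thus $G$ is on both lists.

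Now let $A$ minimize $F_\gamma$ over all candidates. By Lemma~\ref{lem:facts}(a),(c),
\[
F_\gamma(A)\le F_\gamma(G)\le\sum_{j\in G}d_j\le\frac{M\kappa^2}{\pi_{\min}}+\kappa M\log\frac1{\pi_{\min}}\le\frac{2\kappa M}{\pi_{\min}}.
\]
The set $A$ contains at least $M-2T-\kappa M\ge\omega M$ typical indices that are not deviant. One of them satisfies $D(\gamma_j\|\bar\gamma_A)\le2\kappa/(\omega\pi_{\min})$. Two distributions differ in any coordinate by at most half their $\ell_1$ distance, so Pinsker's inequality gives
\[
\|\bar\gamma_A-\pi\|_\infty\le\frac\kappa2+\sqrt{\frac{\kappa}{\omega\pi_{\min}}}.
\]
Hence $\bar\gamma_A$ is close. If $A\ne G$, then Lemma~\ref{lem:facts}(c) and \eqref{eq:order} give
\[
F_\gamma(G)\le\sum_{j\in G}D(\gamma_j\|\bar\gamma_A)<\sum_{l\in A}D(\gamma_l\|\bar\gamma_A)=F_\gamma(A),
\]
contradicting the choice of $A$. So $G$ is the unique minimizer, and both tests return $S$.

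The last assertion of the theorem follows by taking $\beta=2B(\mu,\pi)$, letting $\eta\to0$, and using the converse stated before Theorem~\ref{thm:rate}. \qed

\end{document}
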